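\documentclass[a4paper,11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,geometry,enumerate}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{prop}{Proposition}[subsection]
\newtheorem{lm}{Lemma}[subsection]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathrm{Re}\,}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\title{Minimax Rates for Predicting Gaussian Long-Memory Time Series at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a centred Gaussian series whose spectral density is that of fractional noise, with unknown memory parameter $d$ in a compact subinterval of $]0,1/2[$, multiplied by an unknown function whose logarithm lies in a given Sobolev ball of order $s>1/2$. We determine, up to constant factors, the minimax excess error of a forecast at horizon $h$ which is linear in $k$ past values and whose coefficients are estimated from an independent realisation of length $T$. The result holds for large $T$, uniformly in $h$ and $k$. The same rate, with $k=T$, is minimax among all forecasts based on a single realisation. The error due to estimation has a phase transition at $d=s/(2s+1)$. One fitted model attains the rate at all horizons simultaneously.
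\end{abstract}

\par A stationary series has long memory when its autocovariances decay like $j^{2d-1}$ with $0<d<1/2$ \citep{gj,hosking}. Much of the interest of such series lies in distant forecasts. The predictable part of a value $h$ steps ahead has a variance of order $h^{2d-1}$, whereas for an ARMA process it vanishes exponentially fast. We ask how much of this part can be recovered when the model is unknown.

\par \citet{godeta} separates two sources of error in a one-step forecast: only $k$ past values are available, and the coefficients are estimated from $T$ observations. She shows that the first error has order $1/k$ for fractional noise, and gives upper bounds on the second for a parametric fit and for an AR($k$) fit (see also \citealp{godetb}). Long autoregressions are studied further by \citet{godetc} and \citet{icg}. \citet{chi} treat correctly specified FARIMA models at a fixed horizon, and \citet{song} counts the states needed to approximate a known one-step predictor. Outside parametric models, it is customary to assume that the spectral density is a fractional factor times a smooth function \citep{ms}. Rates are then known for estimating $d$ \citep{ims,kr} and the spectral density \citep{rcl}. Forecasts based on an estimated spectrum have been proposed by \citet{hurvich} and \citet{hy}. We know of no earlier minimax result for this model in which the horizon grows with the sample.

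\par We work with Gaussian series whose smooth factor has Sobolev regularity $s>1/2$, and measure the error in excess of that of the Wiener-Kolmogorov predictor. Among linear forecasts with coefficients estimated from an independent realisation, we prove that the minimax error has order
\[
\frac{h^{2d}}{h+k}+\rho_d(T,h).
\]
With $\gamma=2s/(2s+1)$, the order of $\rho_d(T,h)$ for a given $d$ is as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
 & h\le T^{\frac1{2s+1}} & T^{\frac1{2s+1}}\le h\le T^{\frac1{2s}} & h\ge T^{\frac1{2s}}\\ \hline
2d<\gamma & T^{-\gamma} & T^{-2d}h^{2d(2s+1)-2s} & h^{2d-1}T^{-1+\frac1{2s}}\\
2d=\gamma & T^{-\gamma}\log^{\gamma}(2h) & T^{-\gamma}\log^{\gamma}(2Th^{-2s}) & h^{2d-1}T^{-1+\frac1{2s}}\\
2d>\gamma & T^{-\gamma}h^{2d-\gamma} & T^{-\gamma}h^{2d-\gamma} & h^{2d-1}T^{-1+\frac1{2s}}
\end{array}
\]
The same order, with $k=T$, is minimax among all forecasts, linear or not, when one realisation serves for both estimation and prediction. At $h=1$ one recognises the usual rate for the log-spectral density, and in the last column the squared rate for $d$. The behaviour in between cannot be read from these two rates.

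\par Section \ref{model} states the assumptions. Section \ref{upper} constructs the predictor and bounds its error. The construction combines the log-periodogram, as in \citet{ms}, with a multiresolution fit in the spirit of \citet{nem}. Section \ref{lower} gives the matching lower bounds. Three lemmas are proved in the Appendix.

\section{Model}\label{model}

\par Fix $s>1/2$, $L>0$ and $0<d_1<d_2<1/2$. The constants implicit in $\lesssim$ and $\asymp$, and those denoted by $C$, depend only on these four numbers. For a real power series $F=\sum_{j\ge0}F_jz^j$ we put $|F|_a^2=\sum_j\max(1,j)^{2a}F_j^2$, and we write $F_{<n}$, $F_{\ge n}$, etc.\ for the sums over the indicated lags $j$. Let $\ell(z)=-\log(1-z)=\sum_{j\geq1} z^j/j$ and
\[
\Theta=\big\{c=d\ell+g:\ d\in[d_1,d_2],\ g(0)=0,\ |g|_s\le L\big\}.
\]
This set is convex. To $c\in\Theta$ we associate $B=\mathrm e^{c}=\sum b_jz^j$, $A=1/B$ and
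\[
X_n=\sum_{j\ge0}b_j\e_{n-j},
\]
where $(\e_n)$ is a Gaussian white noise. The spectral density is proportional to
\[
f(\lambda)=|B(z)|^2=|1-z|^{-2d}\mathrm e^{2\R g(z)},\qquad z=\mathrm e^{\mathrm i\lambda}.
\]
Any causal invertible Gaussian FARIMA process with $d\in[d_1,d_2]$ is covered when $L$ is large enough. Our estimator is scale invariant, so the noise variance need not be known, and we set it equal to $1$.

\par We predict $X_{k+h}$ from $X_1,\dots,X_k$ in one of two frameworks.
\begin{itemize}
\item[(I)] \emph{Independent realisations}, as in \citet{godeta}. The predictor is a linear combination of $X_1,\dots,X_k$. Its coefficients are arbitrary measurable functions of $Y_1,\dots,Y_T$, where $Y$ is an independent copy of $X$.
\item[(S)] \emph{Same realisation.} Here $k=T$, and the predictor is any measurable function of $X_1,\dots,X_T$.
\end{itemize}
Let $\widetilde X=\E(X_{k+h}\mid X_n,\ n\le k)$ be the Wiener-Kolmogorov predictor. The excess error of a predictor $\widehat X$ is
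\[
\cR(\widehat X,c)=\E(X_{k+h}-\widehat X)^2-\sum_{j<h}b_j^2=\E(\widehat X-\widetilde X)^2 .
\]

\par Integrals written without a measure are taken with respect to $\mathrm d\lambda/2\pi$ on $[-\pi,\pi]$. We set $\|F\|^2=\int|F|^2$ and $\|F\|_a^2=\int|\lambda|^{-2a}|F|^2$. If $X_{k+h-j}$ is identified with $z^j$, a linear form $F$ has variance $\|FB\|^2\asymp\|F\|_d^2$, and $\widetilde X$ becomes
\[
\Phi=\Phi_h(c)=1-AB_{<h}=AB_{\ge h}.
\]

\par We use three classical facts. First, since $s>1/2$, we have $\sum|F_j|\lesssim|F|_s$ and $|FF'|_s\lesssim|F|_s|F'|_s$. Hence $G=\mathrm e^{g}$ and $1/G$ have bounded norms $|\cdot|_s$ and bounded sums of absolute coefficients. Second, partial sums are bounded in weighted norms \citep{hmw}:
\begin{equation}\label{riesz}
\|F_{<n}\|_a+\|F_{\ge n}\|_a\lesssim\|F\|_a\qquad(|a|\le d_2,\ n\ge0).
\end{equation}
Third, the inequality of \citet{pitt} states that
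\begin{equation}\label{pitt}
\|F\|_a\lesssim|F|_a\qquad(0\le a\le d_2).
\end{equation}
Finally, let $\alpha=(1-z)^d$ and $\beta=(1-z)^{-d}$. The sequences $\beta_j\asymp(1+j)^{d-1}$, $j\ge0$, and $-\alpha_j\asymp j^{-1-d}$, $j\ge1$, are positive and decreasing. Summation by parts gives, for $n\geq1$,
\begin{equation}\label{frac}
|\beta_{<n}|\lesssim\Big(|\lambda|+\frac1n\Big)^{-d},\qquad
|\beta_{\ge n}|\lesssim\min\Big(|\lambda|^{-d},\frac{n^{d-1}}{|\lambda|}\Big),\qquad
|\alpha_{\ge n}|\lesssim\frac{n^{-d}}{1+n|\lambda|}.
\end{equation}

\section{Wiener-Kolmogorov Prediction with a Fitted Model}\label{upper}

\subsection{Error due to Truncation}

We start with the case of a known model.

\begin{lm}\label{basic}
For $c\in\Theta$ and $n\ge1$:
\begin{enumerate}[(i)]
\item $|B_{<n}|\lesssim(|\lambda|+1/n)^{-d}$;
\item $\|A_{\ge n}\|_d^2\lesssim1/n$, \ $\|B_{\ge n}\|_{-d}^2\lesssim1/n$ \ and \ $\|B_{\ge n}\|^2\lesssim n^{2d-1}$;
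\item if $\psi_1,\dots,\psi_n$ is a basis of the polynomials of degree less than $n$ which is orthonormal in $\mathrm L^2(f)$, then $K_n:=\sum_m|\psi_mB|^2\lesssim n\big(1+(n|\lambda|)^{-2d}\big)$.
\end{enumerate}
\end{lm}
\begin{proof}See Appendix \ref{appbasic}.\end{proof}

\begin{prop}\label{trunc}
For all $c\in\Theta$ and $h,k\ge1$, the error made by truncating $\widetilde X$ to $k$ terms satisfies
\[
\|\Phi_{\ge h+k}\|_d^2\lesssim\frac{h^{2d}}{h+k}.
\]
If $g=0$, every linear combination of $X_1,\dots,X_k$ has excess error $\gtrsim h^{2d}/(h+k)$.
\end{prop}
\begin{proof}
Put $n=h+k$. Since $B_{<h}A_{<k}$ has degree less than $n$, we have $\Phi_{\ge n}=-(B_{<h}A_{\ge k})_{\ge n}$. By \eqref{riesz} and Lemma \ref{basic}, its squared norm is $\lesssim h^{2d}/k$. It is also $\lesssim\|\Phi\|_d^2\asymp\|B_{\ge h}\|^2\lesssim h^{2d-1}$. This proves the upper bound.

If $g=0$ and $j\ge h$, then $\Phi_j=-\sum_{i<h}\beta_i\alpha_{j-i}\gtrsim h^dj^{-1-d}$. The polynomial $\psi=\sum_{n\le j<2n}z^j$ satisfies $|\psi|\lesssim\min(n,1/|\lambda|)$, so $\|\psi\|_{-d}^2\lesssim n^{1-2d}$. For any polynomial $P$ of degree less than $n$,
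\[
h^dn^{-d}\lesssim\sum_{n\le j<2n}\Phi_j=\int(\Phi-P)\overline\psi\lesssim n^{1/2-d}\|\Phi-P\|_d .\qedhere
\]
\end{proof}

\subsection{Estimation of the Model}\label{estimator}

\par Let $T\ge2$. For $1\le i\le T$ put $\lambda_i=\pi i/(T+1)$, which lies in $I_i=\,]\pi(i-1)/T,\pi i/T]$, and
\[
Z_i=\sum_{t=1}^Te_{i,t}Y_t,\qquad e_{i,t}\propto\sin\Big(\frac{\pi t}{T+1}\Big)\cos(t\lambda_i),\qquad\sum_te_{i,t}^2=1 .
\]
Since $\frac12\log f=\sum_{j\ge1}c_j\cos j\lambda$, a raw estimate of $c$ is $y=\sum_{j\ge1}y_jz^j$, where
\[
y_j=\frac2\pi\sum_{i=1}^T\log|Z_i|\int_{I_i}\cos j\lambda\dd\lambda .
\]
We call the integers $1,2,4,\dots$ dyadic. Let $N$ be the dyadic number with $T^{1/(2s)}\le N<2T^{1/(2s)}$, and recall that $\gamma=2s/(2s+1)$. We define a seminorm by
\begin{equation}\label{defD}
\mathcal D(u)^2=\max_{J,\tau\le N\text{ dyadic}}\ \frac{T}{J/\tau+(N/J)^\gamma}\int_{|\lambda|\le\pi/\tau}|u_{\le J}|^2 .
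\end{equation}
Our estimator $\widehat c$ minimises $\mathcal D(y-c')$ over those $c'=d'\ell+g'\in\Theta$ for which $g'$ is a polynomial of degree at most $N$. This is a convex problem in $N+1$ variables, and we take the solution of least Euclidean norm. It involves $s,L,d_1,d_2$, but neither $h$ nor $k$. As $\mathcal D$ ignores the lags beyond $N$, comparison with $d\ell+g_{\le N}$ gives
\begin{equation}\label{triangle}
\mathcal D(\widehat c-c)\le2\,\mathcal D(y-c).
\end{equation}

\begin{lm}\label{noise}
For every $q\ge1$, $\E\,\mathcal D(y-c)^q$ is bounded uniformly in $T\ge2$ and $c\in\Theta$.
\end{lm}
\begin{proof}See Appendix \ref{appnoise}.\end{proof}

\subsection{Error due to Estimation of the Forecast Coefficients}

\par We define
\begin{equation}\label{rho}
\rho=\rho_d(T,h)=
\begin{cases}
\displaystyle\Big(\frac1T\int_0^{\Lambda}\Big(\lambda+\frac1h\Big)^{-2d/\gamma}\dd\lambda\Big)^{\gamma}&\text{if }h\le T^{1/(2s)},\\[2ex]
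h^{2d-1}\,T^{-1+1/(2s)}&\text{if }h>T^{1/(2s)},
\end{cases}
\end{equation}
where $\Lambda=\pi\min(1,Th^{-2s-1})$ in the first case. In the second case we set $\Lambda=\pi/h$, so that always $\pi/h\le\Lambda\le\pi$. Evaluating the integral gives the table of the introduction.

\par Let $H$ be the largest dyadic number not exceeding $\max(1,h/2)$. Then $h/4<H\le h$. We divide $[-\pi,\pi]$ into the bands $\cB_\tau=\{\pi/(2\tau)<|\lambda|\le\pi/\tau\}$, for dyadic $\tau<H$, and $\cB_H=\{|\lambda|\le\pi/H\}$. Let $\cT$ be the set of $\tau$ for which $\cB_\tau$ meets $[-\Lambda,\Lambda]$. The next lemma gives, for each of these bands, the lag $J_\tau$ up to which estimation is worthwhile.

\begin{lm}\label{cut}
Let $h\le T^{1/(2s)}$. For $\tau\in\cT$, let $J_\tau$ be the smallest dyadic number which is at least $2h+(\tau^{2d}/\rho)^{1/(2s)}$. Then:
\begin{enumerate}[(i)]
\item $\rho\gtrsim h^{2d}(N/h)^\gamma/T$, and $\rho\gtrsim\Lambda^{-2d}h^{-2s}$ if $\Lambda<\pi$;
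\item $J_\tau\lesssim N$ and $\tau^{2d}J_\tau^{-2s}\le\rho$;
\item $\sum_{\tau\in\cT}\tau^{2d-1}J_\tau\asymp T\rho$ and $\sum_{\tau\in\cT}J_\tau^{2s+1}/\tau\lesssim T$.
\end{enumerate}
\end{lm}
\begin{proof}See Appendix \ref{appcut}.\end{proof}

The main step is deterministic: the single seminorm $\mathcal D$ controls the forecasts at all horizons.

\begin{prop}\label{modulus}
There is an exponent $p=p(s)$ with the following property. If $c=d\ell+g$ and $c'$ belong to $\Theta$, and $D=\max(1,\mathcal D(c'-c))$, then for every $h\ge1$
\[
\|\Phi_h(c')-\Phi_h(c)\|_d^2\lesssim D^p\rho_d(T,h).
\]
\end{prop}

\begin{proof}
Write $u=c'-c=\delta\ell+v$ with $|v|_s\le2L$, and put $\eta=(N/T)^{1/2}\asymp N^{1/2-s}$.

\medskip\noindent\emph{Step 1: bounds on $u$.} By \eqref{defD}, for dyadic $J\le N$ and $\omega\ge\pi/N$,
\begin{equation}\label{local}
\int_{|\lambda|\le\omega}|u_{\le J}|^2\lesssim\frac{D^2}T\big(J\omega+(N/J)^\gamma\big).
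\end{equation}
The polynomial $u_{\le J}$ is reproduced by the de la Vall\'ee Poussin kernel of order $N$, which is $\lesssim N(1+N|x|)^{-2}$ at the point $x$. We apply the Cauchy-Schwarz inequality, and then \eqref{local} with $\omega=2^m\pi/N$, $m\geq0$. This gives
\begin{equation}\label{point}
|u_{\le J}|^2\lesssim D^2\eta^2(N/J)^\gamma\qquad\text{for }|\lambda|\le2\pi/N .
\end{equation}
Now $u_{\le N}(1)-u_{\le N/2}(1)=\sum_{N/2<j\le N}(\delta/j+v_j)$ and $\sum_{j>N/4}|v_j|\lesssim\eta$. Hence
\begin{equation}\label{delta}
|\delta|\lesssim D\eta,\qquad N^{2|\delta|}\lesssim D^{4/(2s-1)}.
\end{equation}
For the second bound, note that $|\delta|\log N\lesssim1$ if $D\le\eta^{-1/2}$, and that $N^{2|\delta|}\le N\lesssim D^{4/(2s-1)}$ otherwise.

Put $\widetilde v=v+\delta\ell_{\le N}$, so that $u=\widetilde v+\delta\ell_{>N}$. From \eqref{delta} and \eqref{pitt} we obtain
\begin{equation}\label{tails}
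|\widetilde v|_s\lesssim D,\qquad|u_{\le J}|\lesssim D\quad(J\le N),\qquad\|u_{>J}\|_d^2\lesssim D^2\eta^2J^{2d-1}\quad(J\ge N/4).
\end{equation}

\medskip\noindent\emph{Step 2: differentiation.} Fix $t\in[0,1]$, and mark with $\circ$ the objects attached to $c+tu\in\Theta$. For $\lambda\ne0$,
\begin{equation}\label{deriv}
\partial_t\Phi_h(c+tu)=A^\circ uB^\circ_{<h}-A^\circ(B^\circ u)_{<h}=A^\circ\,(B^\circ_{<h}u)_{\ge h}.
\end{equation}
By Minkowski's inequality it is enough to bound $\|(B^\circ_{<h}u)_{\ge h}\|^2_{d-d^\circ}$ uniformly in $t$.

Let $S=B^\circ_{<h}-B^\circ_{<h-H}$ and $W=u_{\le H}-x$, where the constant $x$ will be chosen later. The functions $B^\circ_{<h}u$ and $B^\circ_{<h}u_{>H}+SW$ have the same coefficients at lags $\ge h$. By \eqref{riesz}, it suffices to bound the norm of the second one.

By Lemma \ref{basic}, $B^\circ_{<h}$ and $S$ are $\lesssim(|\lambda|+1/h)^{-d^\circ}$ in modulus. For $|\lambda|>\Lambda$, which can happen only if $h\ge2$, we need more. Splitting $G^\circ$ at lag $h/4$ in $B^\circ=\beta^\circ G^\circ$ gives $S=M+R$, where
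\[
M=\sum_{i\le h/4}G^\circ_iz^i\big(\beta^\circ_{\ge h-H-i}-\beta^\circ_{\ge h-i}\big)
\]
and $R$ is the part of $\beta^\circ G^\circ_{>h/4}$ with lags in $[h-H,h[$. Since $h-H-i\ge h/4$, \eqref{frac} gives $|M|\lesssim h^{d^\circ-1}/|\lambda|$. By \eqref{riesz}, $\|R\|_{-d^\circ}\lesssim\|G^\circ_{>h/4}\|\lesssim h^{-s}$. With $w=|\lambda|^{-2d}\min(1,h|\lambda|)^{2d^\circ}$, the quantity to be bounded is therefore $\lesssim E_1+E_2+E_3+E_4$, where
\begin{align*}
E_1&=\int w|u_{>H}|^2,& E_2&=\int_{|\lambda|\le\Lambda}w|W|^2,\\
E_3&=h^{2d}\int_{|\lambda|>\Lambda}(h|\lambda|)^{2d_2-2}|W|^2,& E_4&=h^{-2s}\sup_{|\lambda|>\Lambda}|\lambda|^{-2d}|W|^2 .
\end{align*}
The last two terms are absent when $\Lambda=\pi$.

\medskip\noindent\emph{Step 3: the case $h>T^{1/(2s)}$.} Here $\rho\asymp\eta^2h^{2d-1}$, $H\ge N/4$ and $\Lambda=\pi/h\le2\pi/N$. Take $x=u_{\le H}(1)-u_{\le N}(1)$. Then
\[
|W-u_{\le N}|\le\sum_{N/4<j\le2h}|u_j|\,|z^j-1|\lesssim D\eta\log(2+h|\lambda|).
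\]
By \eqref{tails}, $E_1\le\|u_{>H}\|_d^2\lesssim D^2\rho$. By \eqref{point}, $|W|\lesssim D\eta$ on $[-\Lambda,\Lambda]$, so $E_2\lesssim D^2\rho$. By \eqref{local} and \eqref{point}, $\int_{|\lambda|\le\omega}|u_{\le N}|^2\lesssim D^2\eta^2\omega$ for every $\omega>0$. Summing over the sets where $h|\lambda|\asymp2^m$, we get
\[
E_3\lesssim D^2\eta^2h^{2d-1}\sum_{m\ge1}m^22^{m(2d_2-1)}\lesssim D^2\rho .
\]
Finally $|W|\lesssim D\log(2+h|\lambda|)$ everywhere, so $E_4\lesssim D^2h^{2d-2s}\lesssim D^2\rho$.

\medskip\noindent\emph{Step 4: the case $h\le T^{1/(2s)}$.} Take $x=0$. By \eqref{local}, \eqref{tails} and Lemma \ref{cut}(i),
\[
E_3\lesssim\frac{D^2h^{2d}}T\sum_{m\ge1}2^{m(2d_2-2)}\big(2^m+(N/h)^\gamma\big)\lesssim D^2\rho,
\qquad E_4\lesssim D^2\rho .
\]
For $E_1$ and $E_2$, put $w_0=(|\lambda|+1/h)^{-2d}$. Since $d-d^\circ\le\min(|\delta|,d)$,
\[
w\lesssim N^{2|\delta|}w_0\quad(|\lambda|\ge1/N),\qquad
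w\lesssim N^{2|\delta|}h^{2d}(N|\lambda|)^{-2d}\quad(|\lambda|<1/N).
\]
On $\{|\lambda|<1/N\}$ we use $|u_{>H}|+|W|\le2|u_{\le H}|+|u_{\le N}|+|u_{>N}|$. By \eqref{point} and \eqref{tails}, the contribution of this set to $E_1+E_2$ is
\[
\lesssim N^{2|\delta|}D^2h^{2d}(N/h)^\gamma/T\lesssim N^{2|\delta|}D^2\rho .
\]
In view of \eqref{delta}, it remains to prove $E_1+E_2\lesssim D^2\rho$ when $w$ is replaced by $w_0$.

On $\cB_\tau$ we have $w_0\asymp\tau^{2d}$. For $\tau\in\cT$ let $J'_\tau=\min(J_\tau,N)$, so that $H\le J'_\tau\asymp J_\tau$. On $\cB_\tau$ we use
\[
|u_{>H}|+|W|\le2|u_{\le H}|+|u_{\le J'_\tau}|+|\widetilde v_{>J'_\tau}|+|\delta\ell_{>N}| .
\]
By \eqref{local} and Lemma \ref{cut}, the first two terms contribute in total
\[
\lesssim\frac{D^2}T\sum_{\tau\in\cT}\tau^{2d}\Big(\frac{J_\tau}\tau+(N/h)^\gamma\Big)\lesssim D^2\rho .
\]
For the third term, let $\widetilde v^{(m)}$ be the part of $\widetilde v$ with lags in $]2^m,2^{m+1}]$, and $\Sigma=\sum_{m\ge0}4^{ms}|\widetilde v^{(m)}|^2$. Then $\int\Sigma\lesssim D^2$, and the Cauchy-Schwarz inequality gives $|\widetilde v_{>J}|^2\lesssim J^{-2s}\Sigma$ for dyadic $J$. By Lemma \ref{cut}(ii), this term contributes $\lesssim\rho\sum_\tau\int_{\cB_\tau}\Sigma\lesssim D^2\rho$. The fourth term contributes, even over the whole circle, $\lesssim h^{2d}\delta^2/N\lesssim D^2h^{2d}/T\lesssim D^2\rho$.

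On the bands with $\tau\notin\cT$ we have $|\lambda|>\Lambda$, and only $u_{>H}=\widetilde v_{>H}+\delta\ell_{>N}$ occurs. There $\widetilde v_{>H}$ contributes $\lesssim D^2\Lambda^{-2d}h^{-2s}\lesssim D^2\rho$.
\end{proof}

\begin{thm}\label{thmI}
In framework (I), let $\widehat X_{k,h}$ be the Wiener-Kolmogorov predictor of the fitted model $\widehat c$, truncated to $k$ terms. For $T\ge2$ and $c\in\Theta$ there is a random variable $\Xi$, each of whose moments is bounded uniformly in $T$ and $c$, such that simultaneously for all $h,k\ge1$
\[
\E\big[(\widehat X_{k,h}-\widetilde X)^2\,\big|\,Y\big]\le\Xi\,\Big(\frac{h^{2d}}{h+k}+\rho_d(T,h)\Big).
\]
\end{thm}
\begin{proof}
Put $\widehat\Phi=\Phi_h(\widehat c)$. The left-hand side is $\asymp\|(\widehat\Phi-\Phi)_{<h+k}-\Phi_{\ge h+k}\|_d^2$. By \eqref{riesz}, \eqref{triangle} and Propositions \ref{trunc} and \ref{modulus}, we may take $\Xi=C(1+\mathcal D(y-c))^p$. Lemma \ref{noise} bounds its moments.
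\end{proof}

\subsection{Prediction on the Same Realisation}

\begin{thm}\label{thmS}
In framework (S), let $T\ge6$ and $n=\lfloor T/3\rfloor$. Compute $\widehat c$ from $X_1,\dots,X_n$, and let $\widehat X$ be its Wiener-Kolmogorov predictor of $X_{T+h}$, truncated to the last $n$ observations. Then, for all $c\in\Theta$ and $h\ge1$,
\[
\cR(\widehat X,c)\lesssim\frac{h^{2d}}{h+T}+\rho_d(T,h).
\]
\end{thm}
\begin{proof}
The truncation error is covered by Proposition \ref{trunc}. The other part of $\widehat X-\widetilde X$ is $\sum_j(\Delta B)_j\e_{T-j}$, where $\Delta=z^{-h}(\widehat\Phi-\Phi)_{<h+n}$ is a random polynomial of degree less than $n$. As in the previous proof, $\E\|\Delta B\|^4\lesssim\rho_d(n,h)^2$.

The innovations $\e_{T-j}$ with $j<2n$ are independent of $\Delta$, so their contribution has mean square at most $\E\|\Delta B\|^2$. For the others, write $\Delta=\sum_m\theta_m\psi_m$ in a real basis as in Lemma \ref{basic}(iii), so that $|\theta|=\|\Delta B\|$. Their contribution is $\sum_m\theta_m\zeta_m$, where
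\[
\zeta_m=\sum_{j\ge2n}(\psi_mB)_j\,\e_{T-j}.
\]
Since $(\psi_mB)_{\ge2n}=(\psi_mB_{\ge n})_{\ge2n}$, Lemma \ref{basic} gives
\[
\E|\zeta|^2\le\int K_n|B_{\ge n}/B|^2\lesssim n\big(\|B_{\ge n}\|_{-d}^2+n^{-2d}\|B_{\ge n}\|^2\big)\lesssim1 .
\]
The vector $\zeta$ is Gaussian, so $\E|\zeta|^4\lesssim1$. Therefore
\[
\E\Big(\sum_m\theta_m\zeta_m\Big)^2\le\big(\E|\theta|^4\,\E|\zeta|^4\big)^{1/2}\lesssim\rho_d(n,h).
\]
By \eqref{rho}, $\rho_d(n,h)\lesssim\rho_d(T,h)$ if $h\le n^{1/(2s)}$, and $\rho_d(n,h)\lesssim h^{2d}/(h+T)$ otherwise.
\end{proof}

\subsection{Conclusion}

\par Over $\Theta$, truncation costs at most a multiple of $h^{2d}/(h+k)$, and estimation at most a multiple of $\rho_d(T,h)$. The second bound does not depend on $k$, so in framework (I) nothing is lost in rate by using the whole available past. The model is fitted only once for all horizons.

\section{Lower Bounds}\label{lower}

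\subsection{Rationale}

\par If $g$ has only lags $\ge h$, then $B_{<h}=\beta_{<h}$ and
\begin{equation}\label{simple}
\beta\,(1-\Phi)=\beta_{<h}\,\mathrm e^{-g}.
\end{equation}
A small perturbation $\phi$ of $g$ at such lags thus changes the forecast by about $\|\beta_{<h}\phi\|$. Suppose that, after its initial zeros, $\phi$ begins with $\tau\le h$ equal coefficients of order $\tau^{-1/2}$. Then
\begin{equation}\label{gain}
\|\beta_{<h}\phi\|^2\gtrsim\frac1\tau\sum_{m=1}^\tau\Big(\sum_{j<m}\beta_j\Big)^2\gtrsim\tau^{2d}.
\end{equation}
Errors which vary slowly with the lag are therefore amplified. A first consequence concerns the usual fractional autoregressive fits.

\begin{prop}\label{far}
Let $d\in[d_1,d_2]$ and $h,J\ge1$. There exists $c=d\ell+g\in\Theta$ for which the Wiener-Kolmogorov predictor of every FARIMA$(J,d,0)$ model has excess error $\gtrsim h^{2d}(h+J)^{-2s}$.
\end{prop}
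\begin{proof}
Put $n=h+J$. If $\Phi'$ is such a predictor, then $\beta(1-\Phi')$ is a polynomial of degree less than $n$. Let $\phi=h^{-1/2}\sum_{n\le j<n+h}z^j$ and $g=-\log(1-\kappa n^{-s}\phi)$. For a small constant $\kappa$ we have $|g|_s\le L$. By \eqref{simple}, the part of $\beta(\Phi-\Phi')$ with lags $\ge n$ is $\kappa n^{-s}\beta_{<h}\phi$, and \eqref{gain} applies with $\tau=h$.
\end{proof}

For one-step prediction, balancing $J^{-2s}$ against $J/T$ suggests the order $J\asymp T^{1/(2s+1)}$. At $h=J$ the bound above is then $h^{2d}T^{-\gamma}$, which exceeds $\rho_d(T,h)$ by a power of $T$.

\subsection{Error of an Arbitrary Predictor}

\begin{thm}\label{thmlow}
There exists $T_0=T_0(s,L,d_1,d_2)$ such that, for $T\ge T_0$, for all $h,k\ge1$ and for every predictor $\widehat X$ of framework (I),
\[
\sup_{c\in\Theta}\ \cR(\widehat X,c)\Big/\Big(\frac{h^{2d}}{h+k}+\rho_d(T,h)\Big)\gtrsim1 .
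\]
The same holds, with $k=T$, for every predictor of framework (S). If $h\le T^{1/(2s)}$, the supremum may be restricted to any fixed value of $d\in[d_1,d_2]$.
\end{thm}

\begin{proof}
When $g=0$, Proposition \ref{trunc} gives $\cR\gtrsim h^{2d}/(h+k)$ in both frameworks, because Gaussian conditional expectations are linear. It remains to obtain the term $\rho$. For $h\le T^{1/(2s)}$ we do this with $d$ fixed. For $h>T^{1/(2s)}$ the ratio of the two terms does not depend on $d$, and $\rho\lesssim h^{2d}/(h+T)$. In that case it is thus enough to prove $\sup_c\cR/\rho_d\gtrsim1$ in framework (I).

\medskip\noindent\emph{Step 1: Fisher information.} Express $T$ consecutive observations through a standard Gaussian vector $\xi$, using the basis of Lemma \ref{basic}(iii). When $c$ moves in the direction $\phi$, the derivative of $f$ is $2f\,\R\phi$. The score is therefore
\[
U=\tfrac12\big(\xi^{\top}Q\xi-\mathrm{trace}\,Q\big),\qquad Q_{lm}=\int2\,\R\phi\ \psi_l\overline{\psi_m}f .
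\]
The operator norm of $Q$ is at most $2\sup|\phi|$. By Bessel's inequality, Lemma \ref{basic}(iii) and \eqref{pitt},
\begin{equation}\label{fisher}
\E U^2=\tfrac12\mathrm{trace}\,Q^2\le2\int|\phi|^2K_T\lesssim T\big(\|\phi\|^2+T^{-2d}|\phi|_d^2\big).
\end{equation}

\medskip\noindent\emph{Step 2: a family of models for $h\le T^{1/(2s)}$.} Fix $d$, and take $J_\tau$ from Lemma \ref{cut}. For $\tau\in\cT$ and $0\le i<J_\tau/(2\tau)$, put $\nu=(\tau,i)$ and
\[
\phi_\nu=(2\tau)^{-1/2}z^{J_\tau+2\tau i}(1-z^\tau)(1+z+\dots+z^{\tau-1}).
\]
The coefficient sequences are distinct Haar functions, so the $\phi_\nu$ are orthonormal. Their lags lie in $[J_\tau,2J_\tau[$. Let $F_\nu=\beta_{<h}\phi_\nu$ and $V=\sum_\nu\|F_\nu\|^2$. By \eqref{gain} and Lemma \ref{cut},
\begin{equation}\label{V}
V\gtrsim\sum_{\tau\in\cT}\tau^{2d-1}J_\tau\gtrsim T\rho,\qquad
\sum_\nu\sup|\phi_\nu|^2\le\sum_{\tau\in\cT}J_\tau\lesssim N\log N\lesssim T .
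\end{equation}
Let $g_\theta=\sum_\nu\theta_\nu\phi_\nu$ with $|\theta_\nu|\le\kappa T^{-1/2}$. By Lemma \ref{cut}(iii), $|g_\theta|_s^2\le\sum_\nu(2J_\tau)^{2s}\theta_\nu^2\lesssim\kappa^2$. We fix $\kappa$ so small that $c_\theta=d\ell+g_\theta\in\Theta$ and $|\mathrm e^{\pm g_\theta}-1|\le1/4$ on the circle.

We give the $\theta_\nu$ independent prior densities proportional to $\cos^2(\pi\sqrt T\theta_\nu/(2\kappa))$, and call $\varpi$ their product. The prior scores $U'_\nu=\partial_\nu\log\varpi$ are independent and centred, with variance $\pi^2T/\kappa^2$. Let $U_\nu$ be the score of the $T$ observations in the direction $\phi_\nu$, and $Q_\nu$ its matrix. Applying \eqref{fisher} to linear combinations of the $\phi_\nu$ shows that, for each $\theta$, the covariance matrix of $(U_\nu)$ has norm $\lesssim T$.

We also need the test polynomials $v_\nu=F_\nu\,\alpha_{<n}$, where $n=\lfloor T/2\rfloor$. They do not depend on $\theta$. Since $N=\mathrm o(T)$, their lags lie in $[h,h+T[$ for large $T$. We have $v_\nu\beta-F_\nu=-F_\nu\beta\alpha_{\ge n}$, so \eqref{frac} and \eqref{pitt} give
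\begin{equation}\label{test}
\|v_\nu\beta-F_\nu\|\lesssim T^{-d}\|F_\nu\|_d\lesssim(N/T)^d\|F_\nu\| .
\end{equation}
The next two steps use the integration by parts behind the van Trees inequality \citep{gl}. Expectations include the prior, and we may assume that the Bayes risk is finite.

\medskip\noindent\emph{Step 3: framework (I).} Let $\widehat\Phi$ be the random polynomial which defines $\widehat X$, and $\Phi_\theta=\Phi_h(c_\theta)$. Since $\varpi$ vanishes on the boundary, integration by parts in $\theta_\nu$ and \eqref{simple} give
\[
\E\int(\widehat\Phi-\Phi_\theta)\beta\ \sum_\nu(U_\nu+U'_\nu)\overline{v_\nu\beta}
=\sum_\nu\E\int F_\nu\,\mathrm e^{-g_\theta}\,\overline{v_\nu\beta}.
\]
By \eqref{test}, the right-hand side is at least $V/2$ for large $T$. Moreover $\E\|\sum_\nu(U_\nu+U'_\nu)v_\nu\beta\|^2\lesssim TV$. By the Cauchy-Schwarz inequality and \eqref{V}, the Bayes risk is $\gtrsim V/T\gtrsim\rho$.

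\medskip\noindent\emph{Step 4: framework (S).} Let $m_\theta=\E_\theta(X_{T+h}\mid X_1,\dots,X_T)$, so that $\cR(\widehat X,c_\theta)\ge\E_\theta(\widehat X-m_\theta)^2$. We regard $m_\theta$ and $v_\nu$ both as polynomials and as linear forms in the data. Integration by parts at fixed data gives
\begin{equation}\label{ipp}
\E\Big[(\widehat X-m_\theta)\sum_\nu v_\nu(U_\nu+U'_\nu)\Big]=\sum_\nu\E[v_\nu\,\partial_\nu m_\theta].
\end{equation}

We first bound the right-hand side from below. With $B=\beta\mathrm e^{g_\theta}$ we have $(1-m_\theta)B=\beta_{<h}+r$, where $\|r\|^2\lesssim h^{2d}/T$ by Proposition \ref{trunc}. Differentiating the orthogonality relation $\int(1-m_\theta)\overline{v_\nu}f=0$ yields
\[
\E_\theta[v_\nu\,\partial_\nu m_\theta]=\int(\phi_\nu+\overline{\phi_\nu})(\beta_{<h}+r)\,\overline{v_\nu B}.
\]
The term $\int\beta_{<h}\overline{\phi_\nu v_\nu B}$ vanishes, because $\phi_\nu v_\nu B$ has only lags $\ge h$. The term $\int F_\nu\overline{v_\nu B}$ is at least $(3/4-\mathrm o(1))\|F_\nu\|^2$ by \eqref{test}. By \eqref{gain} and $\tau\le h$, the terms containing $r$ are
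\[
\lesssim\tau^{1/2}h^dT^{-1/2}\|F_\nu\|\lesssim(h/T)^{1/2}\|F_\nu\|^2=\mathrm o(\|F_\nu\|^2).
\]
So the right-hand side of \eqref{ipp} is at least $V/2$ for large $T$.

For the left-hand side, write $v_\nu=x_\nu^{\top}\xi$, where $|x_\nu|=\|v_\nu B\|\lesssim\|F_\nu\|$. The formula for Gaussian moments gives
\[
\E_\theta[v_\nu v_\mu U_\nu U_\mu]=x_\nu^{\top}x_\mu\,\E_\theta[U_\nu U_\mu]+x_\nu^{\top}(Q_\nu Q_\mu+Q_\mu Q_\nu)x_\mu .
\]
Summing and using \eqref{V}, we get
\[
\E_\theta\Big(\sum_\nu v_\nu U_\nu\Big)^2\lesssim TV+\Big(\sum_\nu\|F_\nu\|\sup|\phi_\nu|\Big)^2\lesssim TV .
\]
Also $\E(\sum_\nu v_\nu U'_\nu)^2\lesssim\E\|\sum_\nu U'_\nu v_\nu\beta\|^2\lesssim TV$. The Cauchy-Schwarz inequality in \eqref{ipp} shows again that the Bayes risk is $\gtrsim V/T\gtrsim\rho$.

\medskip\noindent\emph{Step 5: framework (I) with $h>T^{1/(2s)}$.} As in lower bounds for the estimation of $d$ \citep{ims}, we change $d$ and hide the change in the smooth factor. Let $d=d_1$, $n=\lfloor T^{1/(2s)}\rfloor$, $\delta=\kappa(n/T)^{1/2}$ and
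\[
c_t=d\ell+t\ell_{>n}=(d+t)\ell-t\ell_{\le n},\qquad0\le t\le\delta .
\]
For small $\kappa$ and large $T$ these models belong to $\Theta$. By \eqref{fisher}, the information about $t$ is $\lesssim T/n$. The total variation distance between the laws of $(Y_1,\dots,Y_T)$ under $c_0$ and $c_\delta$ is at most the integral of the square root of this information. It is therefore at most $1/2$ for small $\kappa$.

Let $\lambda\in I=[\mathrm e^{-3}/h,\mathrm e^{-2}/h]$ and $B=\mathrm e^{c_t}$. By \eqref{deriv},
\[
-\partial_t\log|1-\Phi_h(c_t)|=\R\ell_{>h}+\R\frac{\big(B_{<h}(\ell_{\le h}-\ell_{\le n})\big)_{\ge h}}{B_{<h}} .
\]
The first term is at least $\log(1/\lambda)-1-\log h\ge1$. In the fraction, both polynomials have nonnegative coefficients and degree less than $2h$. Their arguments thus lie in $[0,2\mathrm e^{-2}]$, and the second term is nonnegative. Hence $|1-\Phi_h(c_\delta)|\le\mathrm e^{-\delta}|1-\Phi_h(c_0)|$ on $I$. Since $|1-\Phi_h(c_0)|=|\alpha\beta_{<h}|\gtrsim1$ there, we obtain $|\Phi_h(c_\delta)-\Phi_h(c_0)|\gtrsim\delta$ on $I$.

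For any polynomial $\widehat\Phi$, the excess error under $c_t$ divided by $\rho_{d+t}(T,h)$ is
\[
\gtrsim\frac{hT}n\int_I|\widehat\Phi-\Phi_h(c_t)|^2 .
\]
The sum of these quantities for $t=0$ and $t=\delta$ is $\gtrsim\delta^2T/n=\kappa^2$. Integrating against the minimum of the two densities of $(Y_1,\dots,Y_T)$ completes the proof.
\end{proof}

\subsection{Conclusion}

\par By Theorems \ref{thmI}, \ref{thmS} and \ref{thmlow}, the minimax excess error over $\Theta$ has order $h^{2d}/(h+k)+\rho_d(T,h)$ in both frameworks, for large $T$ and uniformly in $h$ and $k$.

\par Formula \eqref{rho} explains the threshold $d=s/(2s+1)$: it is the point where $f$ ceases to belong to $\mathrm L^{1+1/(2s)}$. Below it, the estimation error keeps its one-step order up to $h=T^{1/(2s+1)}$ and then decreases. Above it, the error grows with the horizon and peaks at order $T^{d/s-1}$ when $h\asymp T^{1/(2s)}$. As $s$ decreases to $1/2$, the threshold tends to $1/4$, the value which also separates the bounds of \citet{godeta} for the Yule-Walker coefficients. On a single realisation, the term due to estimation dominates the one due to the finite past when $h\ll T^{1/(2s)}$, and the reverse holds when $h\gg T^{1/(2s)}$.

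\par We have not determined the constants, and the estimator uses the values of $s$ and $L$.

\section{Appendix}

\subsection{Proof of Lemma \ref{basic}}\label{appbasic}
\begin{proof}
(i) We have $B_{<n}=\sum_{i<n}G_iz^i\beta_{<n-i}$. Apply \eqref{frac} and $\sum|G_i|\lesssim1$.

(ii) Let $m=\lceil n/2\rceil$ and $G'=1/G$. The polynomials $\beta_{<m}G_{<m}$ and $\alpha_{<m}G'_{<m}$ have degree less than $n$. By \eqref{riesz}, it is enough to bound the norms of
\[
B-\beta_{<m}G_{<m}=\beta_{\ge m}G+\beta_{<m}G_{\ge m},\qquad
A-\alpha_{<m}G'_{<m}=\alpha_{\ge m}G'_{<m}+\alpha G'_{\ge m}.
\]
The functions $G$ and $G'_{<m}$ are bounded, and \eqref{frac} gives $\|\beta_{\ge m}\|^2_{-d}+\|\alpha_{\ge m}\|_d^2\lesssim1/m$ and $\|\beta_{\ge m}\|^2\lesssim m^{2d-1}$. This deals with the first terms. For the second terms, use $|\beta_{<m}|\lesssim\min(|\lambda|^{-d},m^d)$, $|\alpha|\le|\lambda|^d$ and $\|G_{\ge m}\|+\|G'_{\ge m}\|\lesssim m^{-s}\le m^{-1/2}$.

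(iii) Let $P$ be a complex polynomial of degree less than $n$, and $F=\beta P$. Then $P=(\alpha F)_{<n}=\sum_{j<n}F_jz^j\alpha_{<n-j}$. By \eqref{frac}, $|\alpha_{<m}|\lesssim|\lambda|^d+m^{-d}$. Hence
\[
|P|^2\lesssim\|F\|^2\sum_{m=1}^n\big(|\lambda|^{2d}+m^{-2d}\big)\lesssim\|PB\|^2\,n\big(|\lambda|^{2d}+n^{-2d}\big).
\]
At each point, $\sum_m|\psi_m|^2$ is the supremum of $|P|^2/\|PB\|^2$. Multiplying by $|B|^2\asymp|\lambda|^{-2d}$ gives the result.
\end{proof}

\subsection{Proof of Lemma \ref{noise}}\label{appnoise}
\begin{proof}
\emph{Covariances.} Put $\Omega(x)=T(1+T|x|)^{-2}$ and $e_i(\mu)=\sum_te_{i,t}\mathrm e^{\mathrm it\mu}$. Before normalisation, $e_{i,t}$ equals $\frac12(\sin t\lambda_{i+1}-\sin t\lambda_{i-1})$, whose squared norm has order $T$ by orthogonality of the discrete sines. The Fourier transform of the taper $\sin(\pi t/(T+1))$ is $\lesssim\Omega$. Therefore
\[
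|e_i(\mu)|\lesssim T^{-1/2}\Omega(|\mu|-\lambda),\qquad|e_i(\mu)|^2\lesssim\Omega(|\mu|-\lambda)\qquad(\lambda\in I_i).
\]
Splitting the integral at $|\mu|=\lambda_i/2$ gives $\int f(\mu)\Omega(|\mu|-\lambda_i)\dd\mu\lesssim\lambda_i^{-2d}$. At least half of the mass of $|e_i|^2$ lies in $\{|\mu|\le\lambda_i+C/T\}$. Thus $\Var Z_i\asymp\lambda_i^{-2d}$. Since $\sum_i\Omega(|\mu|-\lambda_i)\lesssim T$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{corr}
\Var\sum_ix_iZ_i\lesssim\sum_ix_i^2\int f(\mu)\Omega(|\mu|-\lambda_i)\dd\mu\lesssim\sum_ix_i^2\,\Var Z_i .
\end{equation}

\emph{Bias.} For $\lambda\in I_i$ let $b(\lambda)=\log\big(\Var Z_i/f(\lambda)\big)$. On $I_1$ we have $|b|\lesssim1+|\log T\lambda|$. For $i\ge2$ the ratio inside the logarithm is $\asymp1$, so
\[
|b(\lambda)|\lesssim\int_0^\pi\Big|\frac{f(\mu)}{f(\lambda)}-1\Big|\,\Omega(\mu-\lambda)\dd\mu
\lesssim\frac1{T\lambda}+\int_{-\pi}^{\pi}|\log f(\lambda+x)-\log f(\lambda)|\,\Omega(x)\dd x .
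\]
The first term comes from $\mu<\lambda/2$. For $\mu\ge\lambda/2$ we have used $f(\mu)\lesssim f(\lambda)$. Now
\[
\|\log f(\cdot+x)-\log f\|^2\lesssim\sum_j(j^{-2}+g_j^2)\min(1,j|x|)^2\lesssim|x| .
\]
Minkowski's inequality gives $\int_0^\pi b^2\dd\lambda\lesssim1/T$. The difference $\E\log|Z_i|-\frac12\log\Var Z_i$ is an absolute constant, and constants do not affect $y_j$ for $j\geq1$. By Bessel's inequality, $\|\E y-c\|^2\lesssim1/T$, and so $\mathcal D(\E y-c)\lesssim1$.

\emph{Fluctuations.} Let $\xi_i=\log|Z_i|-\E\log|Z_i|$. Then $\E\mathrm e^{x\xi_i}\le\mathrm e^{Cx^2}$ for $|x|\le1/2$. We use Theorem 1 of \citet{cdp}: if the covariance matrix of a centred Gaussian vector $Z$ is at most $p_0$ times its diagonal, then $\E\prod_iF_i(Z_i)\le\prod_i(\E F_i(Z_i)^{p_0})^{1/p_0}$ for nonnegative measurable $F_i$. By \eqref{corr} this applies with $p_0\lesssim1$. It follows that $\E\exp(x^{\top}\xi)\le\exp(C|x|^2)$ when $\max_i|x_i|\le1/(2p_0)$. Writing $\mathsf M_q$ for the $\mathrm L^q$ norm of a random variable, we get Bernstein's bound
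\[
\mathsf M_q(x^{\top}\xi)\lesssim\sqrt q\,|x|+q\max_i|x_i| .
\]

Let $\Pi$ be a symmetric matrix of norm at most $1$ with $\mathrm{trace}\,\Pi^2\le n$, where $n\ge1$. Let $\zeta$ be a standard Gaussian vector independent of $\xi$, and let $q\ge4$. We evaluate $\mathsf M_q(\zeta^{\top}\Pi\xi)$ by conditioning first on $\xi$ and then on $\zeta$:
\[
\sqrt q\,\mathsf M_q(|\Pi\xi|)\lesssim\sqrt q\,\mathsf M_q(|\Pi\zeta|)+q\,\mathsf M_q\big(\max_i|(\Pi\zeta)_i|\big).
\]
Gaussian concentration gives $\mathsf M_q(|\Pi\zeta|)\lesssim\sqrt n+\sqrt q$. The variances of the $(\Pi\zeta)_i$ are at most $1$ and their sum is at most $n$, so the last norm is $\lesssim\sqrt q\,n^{1/q}$. Thus
\[
\mathsf M_q(|\Pi\xi|)\lesssim\sqrt n+qn^{1/4}\lesssim\sqrt n+q^2 .
\]
Markov's inequality with $q=(tn)^{1/4}$ now gives
\begin{equation}\label{dev}
\mathbb P\big(|\Pi\xi|^2>Ctn\big)\le\exp\big(-(tn)^{1/4}\big)\qquad(t\ge256).
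\end{equation}

The linear map $\xi\mapsto\sqrt{T/2}\,(y-\E y)$ is a contraction into $\mathrm L^2$. So is $u\mapsto\mathbf 1_{|\lambda|\le\pi/\tau}\,u_{\le J}$, whose squared Hilbert-Schmidt norm on series without constant term is $J/\tau$. We may therefore apply \eqref{dev} to each term of \eqref{defD}, with $n=J/\tau+(N/J)^\gamma$. If $n\le2^m$, then $N2^{-m/\gamma}\le J\le N$ and $J2^{-m}\le\tau\le N$, which leaves $\lesssim m^2$ pairs $(J,\tau)$. Consequently
\[
\mathbb P\big(\mathcal D(y-\E y)^2>2Ct\big)\lesssim\sum_{m\ge1}m^2\exp\big(-(2^{m-1}t)^{1/4}\big)\lesssim\exp(-t^{1/4}/2),
\]
and the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{cut}}\label{appcut}
\begin{proof}
Restricting the integral in \eqref{rho} to $[0,1/h]$ gives $\rho\gtrsim h^{2d}(hT)^{-\gamma}$. Since $T^{1-\gamma}\asymp N^\gamma$, this is the first bound of (i). It also shows that $J_\tau\lesssim h+(hT)^{1/(2s+1)}\lesssim N$. The rest of (ii) holds by definition. Replacing the integrand by its value at $\Lambda$ gives
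\begin{equation}\label{edge}
\rho\gtrsim\Lambda^{-2d}(\Lambda/T)^\gamma,
\end{equation}
which is the second bound of (i) when $\Lambda<\pi$.

The union of the bands $\cB_\tau$, $\tau\in\cT$, contains $[-\Lambda,\Lambda]$ and is contained in $[-4\Lambda,4\Lambda]$. Hence
\[
\sum_{\tau\in\cT}\tau^{2d/\gamma-1}\asymp T\rho^{1/\gamma},\qquad
\sum_{\tau\in\cT}\tau^{2d-1}\lesssim\Lambda^{1-2d},\qquad
\sum_{\tau\in\cT}\tau^{-1}\lesssim\Lambda .
\]
Put $x_\tau=(\tau^{2d}/\rho)^{1/(2s)}$, so that $J_\tau\asymp h+x_\tau$. As $1/\gamma=1+1/(2s)$, the first relation gives $\sum\tau^{2d-1}x_\tau\asymp T\rho$ and $\sum x_\tau^{2s+1}/\tau\asymp T$. Moreover $h^{2s+1}\Lambda\le\pi T$. The other two relations and \eqref{edge} then give $h\sum\tau^{2d-1}\lesssim T\rho$ and $h^{2s+1}\sum\tau^{-1}\lesssim T$. This proves (iii).
\end{proof}

\end{document}
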